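# A SHORT PROOF OF THE PSEUDO-LIPSCHITZIAN CRITERION FOR THE INVERSE OF A PIECEWISE AFFINE FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f:R^n\to R^n$ be piecewise affine and let $y^*=f(x^*)$. Gowda and Sznajder proved that $f^{-1}$ is pseudo-Lipschitzian (or lower semicontinuous) around $(y^*,x^*)$, with $y^*$ interior to the range, exactly when $f$ is coherently oriented at $x^*$. They also proved that such an $f$ has a Lipschitzian local inverse if its branching number at $x^*$ is at most four or its index there is $\pm1$. We give a short, self-contained proof of the whole theorem. An error bound is obtained directly from the signs of the determinants, and the same bound, iterated, gives injectivity under the branching condition. No covering space theory or stability theory of polyhedra is used, and degree enters only through the meaning of the index hypothesis.

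**Key words.** Piecewise affine function, pseudo-Lipschitzian mapping, coherent orientation, branching number.

**AMS subject classifications.** 90C33, 49J53

## 1. Introduction.

Let $f:R^n\to R^n$ and $y^*=f(x^*)$, and let $B$ be the closed Euclidean unit ball. The multivalued inverse $f^{-1}$ is *pseudo-Lipschitzian* around $(y^*,x^*)$ if, for some $\alpha>0$ and some neighborhoods $U^*$ of $x^*$ and $V^*$ of $y^*$,

$$f^{-1}(y_1)\cap U^*\subseteq f^{-1}(y_2)+\alpha\|y_1-y_2\|B\qquad (y_1,y_2\in V^*\cap \operatorname{ran} f).\tag{1}$$

For piecewise affine $f$, Gowda and Sznajder [7, Theorem 3.2] characterized this property at interior points of the range by the signs of finitely many determinants. Their theorem, which is Theorem 3.2 below, extends a result of Dontchev and Rockafellar [3] on affine variational inequalities. Our purpose is to simplify its proof.

In [7], the problem is transferred to the directional derivative of $f$ at $x^*$, and four earlier theorems are invoked:

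- the equivalence of openness and coherent orientation [17] (see also [4]);
- the Lipschitzian property of the inverse of an open polyhedral multifunction with convex range [6], which rests on a theorem of Walkup and Wets [18];
- the branching number theorem of Kuhn and Löwen [10];
- the inverse function theorem of Pang and Ralph [12].

Other treatments of these ingredients are available. Schramm [16] studies injectivity by means of covering maps. Dinh and Pham [2] derive openness from the Brouwer degree, and Radons [14] does the same for surjectivity. Poggiolini and Spadini [13] treat four sectors in the plane by combining a winding number estimate with [12]. Ioffe [8] proves the Dontchev–Rockafellar theorem by polyhedral geometry and metric regularity, using a complementarity structure that is not assumed here.

We keep the passage to the directional derivative, but need none of the four theorems. The saving comes from two steps. First, we prove the error bound

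$$\operatorname{dist}(x,f^{-1}(y))\le L\|y-f(x)\|$$

for coherently oriented $f$ before knowing that $f$ is open or onto. The bound survives passage to the limit in $(x,y)$, so it suffices to prove it in general position, where only two pieces of $f$ meet at a time. Openness, surjectivity and the Lipschitzian property then follow together. Second, the bound takes the place of covering space theory. It makes a nearest-preimage map well defined and continuous on a suitable compact set, and a finite iterate of that map retracts the set onto a finite fiber.

The ideas taken from earlier work are identified in the remarks after Theorem 3.1.

## 2. Preliminaries.

A *polyhedral subdivision* of $R^n$ is a finite cover by $n$-dimensional convex polyhedra $\Omega_j$, called *cells*, any two of which are disjoint or meet in a common proper face. A function $f:R^n\to R^n$ is *piecewise affine* if $f(x)=A_jx+a_j$ on each cell $\Omega_j$ of such a subdivision. It is *coherently oriented* if the numbers $\det A_j$ are all positive or all negative. Its *branching number* is the largest number of cells sharing a face of dimension $n-2$, or zero if there is no such face.

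We recall the local geometry of a subdivision. Given $x$, the cones $R_+(\Omega_j-x)$ with $x\in\Omega_j$ again form a polyhedral subdivision. The directional derivative $f_x:=f'(x;\cdot)$ is given by $A_j$ on the $j$th cone. It is positively homogeneous, and

$$f(x+d)=f(x)+f_x(d)\qquad\text{for all small }d.\tag{2}$$

Coherent orientation and the branching number of $f$ *at* $x$ are those of $f_x$.

Since cells meet in common faces, the face $F(x)$ having $x$ in its relative interior is the same for all cells containing $x$. Each of the cones has lineality space $E=\operatorname{span}(F(x)-x)$. Consequently:

- if $\dim F(x)=n$, the only cone is $R^n$;
- if $\dim F(x)=n-1$, the cones are the two half-spaces bounded by $E$;
- if $\dim F(x)=n-2$, the cones are *wedges* with edge $E$, that is, sums of $E$ and sectors of angle less than $\pi$ that tile the plane $E^\perp$. Their number is at most the branching number.

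We put $S_k:=\{x:\dim F(x)\le n-k\}$.

DEFINITION 1. *The function $f$ is* open around $x^*$ *if it maps all open subsets of some neighborhood of $x^*$ to open sets. Its inverse is* lower semicontinuous around $(y^*,x^*)$ *if there are neighborhoods $U^*$ of $x^*$ and $V^*$ of $y^*$ with the following property: whenever $x\in U^*$, $f(x)\in V^*$ and $y^m\to f(x)$ with $y^m\in\operatorname{ran}f$, there are $x^m\to x$ with $f(x^m)=y^m$.*

Suppose that $U$ is an open ball about $x^*$ whose closure contains no other solution of $f(x)=y^*$. Then $\operatorname{index}(f,x^*)$ is the Brouwer degree of $f$ on $U$ at $y^*$. Thus (see [11])

$$\operatorname{index}(f,x^*)=\sum_{x\in U\cap f^{-1}(y)}\operatorname{sgn}\det f'(x)\tag{3}$$

for every $y$ close to $y^*$ such that $f$ is smooth, with nonsingular derivative, near each point of $U\cap f^{-1}(y)$.

DEFINITION 2. *A subset of $R^n$ is* $k$-thin *if it is covered by finitely many affine subspaces of dimension at most $n-k$. For $k>n$ this means that it is empty.*

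The set $S_k$ is $k$-thin, and a 1-thin set has dense complement. If all the $A_j$ are nonsingular, then

$$f(Z)\subseteq\bigcup_j(A_jZ+a_j),\qquad f^{-1}(Z)\subseteq\bigcup_jA_j^{-1}(Z-a_j).$$

In that case images and preimages of $k$-thin sets are $k$-thin, the fibers $f^{-1}(y)$ are finite, and preimages of compact sets are compact.

PROPOSITION 2.1. *If $Z$ is $k$-thin and $p\notin Z$, then the shadow*

$$Z^p:=\{q:[p,q]\cap Z\ne\emptyset\}$$

*is $(k-1)$-thin. The complement of a 2-thin set is path-connected.*

*Proof.* If $[p,q]$ meets an affine subspace $M$ at a point other than $p$, then $q$ lies in the affine hull of $M\cup\{p\}$. This proves the first assertion. If $Z$ is 2-thin and $p,p'\notin Z$, take $q\notin Z^p\cup Z^{p'}$. The path $[p,q]\cup[q,p']$ misses $Z$. □

PROPOSITION 2.2. *Let the nonsingular matrices $A,A'$ agree on a hyperplane $H$ through the origin, and let $H_+,H_-$ be the closed half-spaces bounded by $H$. Then the half-spaces $AH_+$ and $A'H_-$ are opposite if $\det A\det A'>0$, and equal otherwise.*

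*Proof.* Take a basis $e_1,\dots,e_{n-1}$ of $H$ and put

$$\lambda(x)=\det(e_1,\dots,e_{n-1},x),\qquad \mu(y)=\det(Ae_1,\dots,Ae_{n-1},y).$$

These linear forms have kernels $H$ and $AH$. They satisfy $\mu(Ax)=(\det A)\lambda(x)$ and $\mu(A'x)=(\det A')\lambda(x)$, which gives the assertion. □

In particular,

$$\text{if $f$ is coherently oriented and $x\notin S_2$, then $f_x$ is a bijection of $R^n$.}\tag{4}$$

## 3. Pseudo-Lipschitzian properties.

We first treat the global problem. The local theorem will follow by applying the result to $f_{x^*}$.

THEOREM 3.1. *Let $f:R^n\to R^n$ be piecewise affine.*

*(i) If $f$ is open or one-to-one, then it is coherently oriented.*

*(ii) Let $f$ be coherently oriented, and put $L:=\max_j\|A_j^{-1}\|$. Then for all $x,y\in R^n$ there is a $u$ with*

$$f(u)=y,\qquad \|u-x\|\le L\|y-f(x)\|.\tag{5}$$

*In particular, $f$ is onto and open.*

*(iii) If $f$ is coherently oriented and has branching number at most four, then it is one-to-one.*

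*Proof of (i).* Every $A_j$ is nonsingular, since otherwise $f$ would be neither open nor one-to-one on $\operatorname{int}\Omega_j$. Let $P_+$ and $P_-$ be the unions of the cells with positive and with negative determinant. If $x\in P_+\cap P_-$ and $x\notin S_2$, Proposition 2.2 shows that $f_x$ folds two opposite half-spaces onto one half-space. By (2), $f$ is then neither open nor one-to-one.

Hence the closed sets $P_+$ and $P_-$ cover the connected set $R^n\setminus S_2$ and do not meet in it. One of them therefore lies in $S_2$, and so contains no cell. □

*Proof of (ii).* Call a pair $(x,y)$ *good* if (5) has a solution. The good pairs form a closed set, because the solutions belonging to a convergent sequence of pairs are bounded. Put $Z:=f(S_2)$. By Proposition 2.1, the pairs for which $[f(x),y]$ misses $Z$ are dense: choose first $x\notin f^{-1}(Z)$ and then $y\notin Z^{f(x)}$. It is enough to show that such a pair is good.

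Let $v:=y-f(x)$, and let $t$ be the largest number in $[0,1]$ for which $(x,f(x)+tv)$ is good. It exists by closedness, since $0$ qualifies. Take $u$ with

$$f(u)=f(x)+tv,\qquad\|u-x\|\le Lt\|v\|.$$

Then $u\notin S_2$, so (4) gives a $d$ with $f_u(d)=v$. As $d=A_j^{-1}v$ for some $j$, we have $\|d\|\le L\|v\|$. For small $s>0$, (2) yields

$$f(u+sd)=f(x)+(t+s)v,\qquad \|u+sd-x\|\le L(t+s)\|v\|.$$

By maximality, $t=1$. This proves (5), which shows that $f$ is onto and that $f(x+\rho B)\supseteq f(x)+(\rho/L)B$ for all $\rho>0$. □

If two distinct points have the same image $z$ under an open map, then disjoint neighborhoods of them are both mapped onto neighborhoods of $z$. Thus (ii) implies that, for coherently oriented $f$,

$$D(f):=\{z:|f^{-1}(z)|\ge2\}\ \text{ is open, and hence is empty if it is 1-thin.}\tag{6}$$

*Proof of (iii).* We first show that $f$ is one-to-one near each $x\notin S_3$. By (2) and (4), we need only show that $f_x$ is one-to-one when $\dim F(x)=n-2$.

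In this case $f_x$ maps its wedges, of which there are at most four, linearly onto wedges with the common edge $f_x(E)$, each of angle less than $\pi$. By Proposition 2.2, the images of consecutive wedges lie on opposite sides of their common wall. So the images follow one another around the edge in a fixed sense, the last ending where the first begins. Their angles add up to a positive multiple of $2\pi$ that is less than $4\pi$, hence to $2\pi$. The images therefore overlap only in their walls, and (6), applied to $f_x$, shows that $f_x$ is one-to-one.

Now suppose that $f$ is not one-to-one, and put $Z:=f(S_3)$. By (6), some $z\notin Z$ has two preimages $a\neq b$. The set $f^{-1}(Z^z)$ is 2-thin and contains neither $a$ nor $b$, so some path $\Gamma$ from $a$ to $b$ avoids it. This says that the compact set

$$Y:=\bigcup_{x\in\Gamma}[z,f(x)]$$

misses $Z$. Thus $X:=f^{-1}(Y)$ is compact, contains $\Gamma$, and misses $S_3$. There is a $\delta>0$ such that

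$$\text{distinct points of $X$ with the same image are more than $2\delta$ apart.}\tag{7}$$

Otherwise, arbitrarily close pairs of this kind would accumulate at a point of $X$, near which $f$ is one-to-one.

Let $r:Y\to Y$ be the continuous map that moves each point straight toward $z$ by the distance $\delta/L$, stopping if it reaches $z$. For each $x\in X$ there is exactly one point $T(x)\in X$ with

$$f(T(x))=r(f(x)),\qquad \|T(x)-x\|\le\delta.$$

Existence follows from (5), and uniqueness from (7). These two conditions define a closed graph in the compact set $X\times X$, so $T$ is continuous. Also, $T$ fixes $a$ and $b$.

Since $Y$ is bounded, some iterate $r^N$ is identically $z$, and then $f\circ T^N=r^N\circ f=z$ on $X$. So $T^N(\Gamma)$ is a connected subset of the finite set $f^{-1}(z)$ that contains both $a$ and $b$. This is impossible. □

**Remarks.** The assertions of Theorem 3.1 are known [6], [10], [17], and the constant $L$ is recorded in [15, Remark 3.6]. Proposition 2.2 and the folding argument in (i) are standard; compare [13, Propositions 3.1 and 4.1] and [2].

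Following the preimage of a segment from cell to cell goes back to Katzenelson [9] and to Fujisawa and Kuh [5]. Segments are also followed in [6] and [7, Lemma 4.5], but there openness or lower semicontinuity is assumed, and the constant comes from [18].

In (iii), the focus on faces of dimension $n-2$ and the angle count are classical; see [16], [10], [17] and [13, Lemma 4.11]. The map $T$ is a discrete form of the lifted contraction familiar from global inversion theorems of Hadamard type [1]. Here (5) supplies that map directly, so neither homotopy lifting nor a computation of a fundamental group is required.

We come to the theorem of Gowda and Sznajder.

THEOREM 3.2. *Let $f:R^n\to R^n$ be piecewise affine and let $y^*=f(x^*)$. The following are equivalent:*

*(a) $y^*\in\operatorname{int}(\operatorname{ran}f)$ and $f^{-1}$ is lower semicontinuous around $(y^*,x^*)$;*

*(b) $f$ is open around $x^*$;*

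*(c) $f$ is coherently oriented at $x^*$;*

*(d) $y^*\in\operatorname{int}(\operatorname{ran}f)$ and $f^{-1}$ is pseudo-Lipschitzian around $(y^*,x^*)$.*

*If the branching number of $f$ at $x^*$ is at most four, or if $\operatorname{index}(f,x^*)=\pm1$, they are also equivalent to:*

*(e) $f$ maps a neighborhood of $x^*$ one-to-one onto a neighborhood of $y^*$, with Lipschitzian inverse.*

*Proof.* Translate so that $x^*=y^*=0$, and put $g:=f_0$. By (2), $f=g$ on the closure of an open ball $U$ about $0$.

$(a)\Rightarrow(b)$. Let $W$ be an open set so close to $0$ that $W\subseteq U^*$ and $f(W)\subseteq V^*\cap\operatorname{int}(\operatorname{ran}f)$. If $x\in W$ and $y^m\to f(x)$, then the $y^m$ eventually lie in the range and have preimages converging to $x$. Hence they eventually lie in $f(W)$, and $f(W)$ is open.

$(b)\Rightarrow(c)$. The map $g$ is open around $0$, so it is open by homogeneity. Apply Theorem 3.1(i).

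$(c)\Rightarrow(d)$. Let $L$ be the constant of Theorem 3.1(ii) for $g$. Since $\|u\|\le L\|g(u)\|$ for all $u$, the ball $V:=L^{-1}U$ satisfies $g^{-1}(V)\subseteq U$. As $g$ is onto, $V\subseteq\operatorname{ran}f$.

Let $y_1,y_2\in V$ and $x\in f^{-1}(y_1)\cap U$. By (5), there is a $u$ with $g(u)=y_2$ and $\|u-x\|\le L\|y_1-y_2\|$. Then $u\in U$, so $f(u)=y_2$. This proves (1) with $\alpha=L$.

$(d)\Rightarrow(a)$. Take $V^*$ open and apply (1) with $y_1=f(x)$ and $y_2=y^m$ for large $m$.

$(e)\Rightarrow(c)$. The map $g$ is one-to-one near $0$, so it is one-to-one by homogeneity. Apply Theorem 3.1(i).

$(c)\Rightarrow(e)$, under either additional hypothesis. It suffices to show that $g$ is one-to-one. Indeed, $f$ then maps $U$ one-to-one onto the open set $g(U)$, and by (5) the inverse has Lipschitz constant $L$.

Under the branching hypothesis, $g$ is one-to-one by Theorem 3.1(iii). Under the index hypothesis, suppose that $D(g)$ is nonempty. By (6) and homogeneity it is an open cone. It therefore contains arbitrarily small points $y\in V$ outside the 1-thin set $g(S_1)$, where $S_1$ refers to the subdivision of $g$. For such a $y$, the sum (3) has at least two terms, all of the same sign. Hence $|\operatorname{index}(f,0)|\ge2$, a contradiction. □

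**Remarks.** The proof gives (1) with $\alpha=\max\{\|A_j^{-1}\|:x^*\in\Omega_j\}$. No smaller constant is possible. To see this, take $x\in\operatorname{int}\Omega_j$ close to $x^*$. For small $v$, the only preimage of $f(x)+v$ near $x$ is $x+A_j^{-1}v$, so (1) forces $\alpha\ge\|A_j^{-1}\|$.

As in the abstract and the proof of [7], the inverse in (e) is the inverse of the restriction of $f$. It cannot be replaced by the full multivalued inverse. For example, $f(x)=\min\{x,\max\{2-x,0\}\}$ is the identity near $0\in R$, but $f^{-1}(0)$ is unbounded while all other fibers are finite.
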